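\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\Fout}{F_{\mathrm{out}}}
\newcommand{\hg}{\hat g_n}
\newcommand{\hGamma}{\widehat\Gamma_n}

\title{An Elementary Proof of Rate-Optimal\\ Neural Boundary Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of an object region from an unlabeled noisy image.
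Kim and Ohn showed that minimizing a weighted hinge loss over ReLU networks of
fixed depth recovers a region with piecewise $\beta$-smooth boundary at the rate
$n^{-\beta/(\beta+1)}\log n$. We give a short, self-contained proof of this
theorem for all $\beta>0$, with the same assumptions, logarithmic factor and
tail bound. The boundary is approximated by repeating a single kind of hidden
layer, which reads one digit of its input and applies the affine map indexed by
that digit. The same layer both retrieves and evaluates a Taylor polynomial, so
no network for squares or products is needed. The stochastic error is controlled
by one application of Markov's inequality. The proof also shows that depth
$\max\{2,\lceil2\beta\rceil\}+2$ and parameters bounded by $n$ are enough.
\end{abstract}

\section{Introduction}

Statistical boundary detection asks for an unknown region
$\Gamma_\star\subset[0,1]^2$ when only noisy intensities are observed. The data
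$(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of a pair $(X,Y)$ with
\begin{equation}\label{eq:model}
 X\sim\Q,\qquad
 Y\mid X\sim
 \begin{cases}
  \Fin & \text{if } X\in\Gamma_\star,\\
  \Fout& \text{if } X\notin\Gamma_\star.
 \end{cases}
\end{equation}
Here $X\in[0,1]^2$ is a pixel location, $Y\in\R$ is its intensity, and the
distribution functions $\Fin$ and $\Fout$ are unknown.

\citet{syring2020} treated this problem with a thresholded misclassification
loss. \citet{kim2026} relaxed that loss to a weighted hinge loss and minimized
it over fully connected ReLU networks. Their main result, Theorem~2 of their
paper, concerns networks of fixed depth, width of order $n^{1/(2\beta+2)}$ and
polynomially bounded parameters. It states that the estimated region differs
from a piecewise $\beta$-smooth $\Gamma_\star$ by a set of area
$O(n^{-\beta/(\beta+1)}\log n)$ with high probability. Apart from the logarithm,
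this is the minimax rate of \citet{mammen1995}.

The hard step is to approximate a $\beta$-smooth function to accuracy
$D^{-2\beta}$ with width $O(D)$, fixed depth and parameters polynomial in $D$.
Kim and Ohn import this step from \citet[Theorem~A.1]{fang2024}. They also import
a multiplication network \citep[Lemma~16]{fan2024}, to intersect the pieces, and
a covering number bound. Their statistical argument then passes through Fisher
consistency, a calibration inequality, a variance bound and two applications of
Bernstein's inequality. This raises a question.

\begin{quote}
\emph{How much of this machinery does the convergence theorem need?}
\end{quote}

We show that Taylor's theorem, Markov's inequality and one identity for the ReLU
function suffice. Write $t\in[0,1)$ in base $D$. Outside a small set of inputs, a
single hidden layer of width $O(D)$ can delete the leading digit $i$ of $t$ and
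apply an affine map indexed by $i$ to a stored vector, with no error. We use the
first digit to load a list of $D$ Taylor polynomials and the second digit to pick
one of them. Every later digit $i$ acts on the stored polynomial by
\begin{equation}\label{eq:intro_zoom}
 p(u)\longmapsto p\bigl((i+u)/D\bigr),
\end{equation}
which is \emph{linear} in the coefficients of $p$. This step preserves the value
of the polynomial at the unread part of $t$ and divides its slope by $D$. After
about $2\beta$ digits the polynomial is constant up to $O(D^{-2\beta})$, and we
output its constant term. The monomials are never computed, and no errors have to
be propagated through the layers. The pieces of the region are then intersected
by summing one ReLU unit for each.

On the statistical side, the loss is affine in a decision function bounded by
one. Comparing each candidate directly with the approximating network therefore
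takes a single exponential moment, which covers the approximation and estimation
errors together.

After a discussion of earlier work and notation, Section~\ref{sec:method} recalls
the estimator and states an oracle inequality. Section~\ref{sec:theory} states
the approximation and convergence theorems, and Section~\ref{sec:conclusion}
concludes. Appendix~\ref{sec:proofs} contains all proofs. They use no result from
any of the papers cited.

\subsection{Related work}

\paragraph{Approximation of smooth functions by ReLU networks}
Since \citet{yarotsky2017}, the usual construction has evaluated local Taylor
polynomials with approximate multiplication networks; see \citet{schmidt2020},
\citet{kohler2021} and \citet{lu2021}. Our first two layers perform the
coarse-then-fine table lookup of \citet{kohler2021}, whose wide networks then
evaluate the polynomial in logarithmic depth. The closest recent work is
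\citet{nagler2026}, who simplifies the standard components and obtains optimal
uniform rates, including at fixed depth. That construction has separate modules
for localization, coefficient retrieval, monomials, products and median
smoothing. Its theorem is much stronger than our Lemma~\ref{lem:curve} and could
replace the one imported by Kim and Ohn, but the resulting proof would contain
all of these modules. We drop smoothing by allowing a small exceptional set, in
the manner of the trifling region of \citet{lu2021}, and one layer does the work
of the other four modules. Passing from a smooth function to the region below its
graph is a familiar step; see \citet{petersen2018}.

\paragraph{Linear maps selected by digits}
Products of matrices indexed by the digits of the input make up the cascade
algorithm for refinable functions. \citet{daubechies2023} implemented that
algorithm with ReLU networks, and \citet{bolorkhuu2026} treat general bases using
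a two-unit gate close to our identity \eqref{eq:gate}. The invariance of
polynomial spaces under \eqref{eq:intro_zoom} underlies the low-rank tensor-train
representation of piecewise polynomials; see \citet{ali2020} and the references
there. We borrow these ideas. Our contribution is to run such a cascade for a
fixed number of steps, in a base proportional to the width, so that lookup and
evaluation become the same operation.

\paragraph{Fast rates for hinge loss minimizers}
The linearity of the hinge loss on $[-1,1]$ has long been exploited
\citep[e.g.,][]{lecue2007}, and \citet{kim2021} derived fast rates for deep
classifiers trained with this loss. Bounding an exponential moment and summing
over a finite class is a standard route to fast rates
\citep{zhang2006,vanerven2015}. Exponential moments also drive the analysis of
\citet{syring2020}. Proposition~\ref{prop:oracle} is an instance of this method,
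and we claim no novelty for it. Discretizing a network class by rounding its
parameters is equally standard \citep[e.g.,][]{schmidt2020}.

\subsection{Notation}

We write $\rho(z):=\max\{z,0\}$, applied coordinatewise to vectors. The symbols
$\ind$, $\lambda$ and $\triangle$ stand for the indicator function, Lebesgue
measure and symmetric difference. For a vector $v$, the largest absolute entry is
$|v|_\infty$ and the sum of the absolute entries is $|v|_1$. Polynomials are
identified with their coefficient vectors in the monomial basis. The
\emph{parameters} of an affine map are the entries of its matrix and of its bias.
An \emph{$\eta$-net} of a function class is a subset that contains, for each
member of the class, a function within uniform distance $\eta$ of it.

\section{Methodology}\label{sec:method}

\subsection{The loss function and the estimator}

We recall the procedure of \citet{kim2026}. Fix a threshold $\xi\in\R$ and
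weights $\kappa,\tau>0$. The loss of a decision function $g:[0,1]^2\to[-1,1]$ is
\[
 \ell_g(y,x):=\kappa\,\ind(y>\xi)\,\rho\bigl(1-g(x)\bigr)
             +\tau\,\ind(y\le\xi)\,\rho\bigl(1+g(x)\bigr).
\]
For a class $\cG_n$ of measurable decision functions, the estimators are
\begin{equation}\label{eq:erm}
 \hg\in\operatorname*{arg\,min}_{g\in\cG_n}\sum_{i=1}^n\ell_g(Y_i,X_i),
 \qquad
 \hGamma:=\{x\in[0,1]^2:\hg(x)\ge0\}.
\end{equation}
The next two assumptions are theirs. We only add a name, $\gamma$, for the gap in
the first.

\begin{assumption}[Loss function]\label{ass:loss}
With $\pi:=\kappa/(\kappa+\tau)$, we have
\[
 \gamma:=\min\{\pi-\Fin(\xi),\ \Fout(\xi)-\pi\}>0 .
\]
\end{assumption}

\begin{assumption}[Pixel distribution]\label{ass:pixel}
For some $A>1$, the distribution $\Q$ has a Lebesgue density on $[0,1]^2$ with
values in $[1/A,A]$.
\end{assumption}

\subsection{An oracle inequality}

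Let $g_\star(x):=2\ind(x\in\Gamma_\star)-1$. In place of the excess risk we work
directly with the distance
\[
 d(g):=\E\,|g(X)-g_\star(X)| .
\]

\begin{proposition}[Oracle inequality]\label{prop:oracle}
Let Assumption~\ref{ass:loss} hold. Fix $g^\dag\in\cG_n$, a finite $(1/n)$-net
$\cN$ of $\cG_n$, and $\delta\in(0,1)$. With probability at least $1-\delta$,
every minimizer in \eqref{eq:erm} satisfies
\[
 \Q(\hGamma\triangle\Gamma_\star)\le d(\hg)\le
 \frac{8}{\gamma^2}\left\{d(g^\dag)+\frac{1+\log(|\cN|/\delta)}{n}\right\}.
\]
\end{proposition}

\section{Theory}\label{sec:theory}

The network class and the boundary model in this section are those of
\citet{kim2026}.

\subsection{Neural networks}

A network of depth $L$ is a map
$T_L\circ\rho\circ T_{L-1}\circ\dots\circ\rho\circ T_1$ with $T_1,\dots,T_L$
affine. It has $L-1$ hidden layers, and its width is the largest number of units
in a hidden layer. The class $\cG(L,M,B)$ consists of the truncations
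$\min\{\max\{\tilde g,-1\},1\}$ of all networks $\tilde g:[0,1]^2\to\R$ of depth
$L$ and width at most $M$ whose parameters lie in $[-B,B]$. By compactness, the
minimum in \eqref{eq:erm} over this class is attained.

\subsection{Piecewise smooth boundaries}

For $\beta,r>0$, the H\"older ball $\cH^\beta([0,1],r)$ consists of the
$\lfloor\beta\rfloor$ times differentiable functions $h:[0,1]\to\R$ such that
$|h^{(q)}|\le r$ for all integers $0\le q<\beta$ and
\[
 |h^{(\lfloor\beta\rfloor)}(t)-h^{(\lfloor\beta\rfloor)}(t')|
 \le r|t-t'|^{\beta-\lfloor\beta\rfloor}\qquad\text{for }t\ne t'.
\]

\begin{assumption}[Object region]\label{ass:region}
We have $\Gamma_\star=\bigcap_{j=1}^J\{x\in[0,1]^2:f_j(x)\ge0\}$, where each
$f_j$ is one of the four functions
\[
 \pm\{x_1-h_j(x_2)\},\qquad \pm\{x_2-h_j(x_1)\}
\]
for some $h_j\in\cH^\beta([0,1],r)$.
\end{assumption}

\subsection{Convergence rate}

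From now on, let
\[
 k:=\max\{2,\lceil2\beta\rceil\},\qquad L_0:=k+2 .
\]
We first find a network that agrees with $g_\star$ outside a small set.

\begin{theorem}[Approximation]\label{thm:approx}
Let Assumption~\ref{ass:region} hold. There is $C_0\ge1$, depending only on
$(\beta,r,J)$, such that for every integer $D\ge2$ some
$g^\dag\in\cG(L_0,C_0D,C_0D^{2\beta+2})$ satisfies
\[
 \lambda\bigl(\{x\in[0,1]^2:g^\dag(x)\ne g_\star(x)\}\bigr)\le C_0D^{-2\beta}.
\]
\end{theorem}

Using this network in Proposition~\ref{prop:oracle} gives the main theorem.

\begin{theorem}[Convergence rate; \citealp{kim2026}]\label{thm:rate}
Let Assumptions~\ref{ass:loss}--\ref{ass:region} hold in the model
\eqref{eq:model}, and fix any $0<C_2\le C_3$ and $1\le C_4\le C_5$. There is
$C_1>0$, depending only on $(\beta,r,J,A,\gamma,C_2,C_3,C_5)$, with the following
property. Let $n\ge2$ and $\delta\in(0,1)$, and let $\cG_n=\cG(L_0,M_n,B_n)$,
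where the integer $M_n$ and the number $B_n$ satisfy
\[
 C_2n^{1/(2\beta+2)}\le M_n\le C_3n^{1/(2\beta+2)},
 \qquad n^{C_4}\le B_n\le n^{C_5}.
\]
Then, with probability at least $1-\delta$, every minimizer in \eqref{eq:erm}
satisfies
\begin{equation}\label{eq:rate}
 \lambda(\hGamma\triangle\Gamma_\star)\le
 C_1\left\{n^{-\beta/(\beta+1)}\log n+\frac{\log(1/\delta)}{n}\right\}.
\end{equation}
\end{theorem}

\begin{remark}
Kim and Ohn assert \eqref{eq:rate} for some unspecified constants $L_0$ and
$C_1,\dots,C_5$, with the model parameters held fixed. Here $L_0$ is explicit and
independent of $J$, the constant $C_2$ is arbitrary, and $C_4=1$ is allowed. We
write $n\ge2$ only because the factor $\log n$ vanishes at $n=1$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

Two features of boundary detection make the proof short. First, the error is an
area, so the network may behave arbitrarily on a small set of inputs. Away from
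that set a ReLU layer reads a digit exactly, and reading digits is enough to
evaluate a polynomial. Second, the truncated hinge loss is affine, so the mean
and the second moment of a loss difference are governed by the same distance $d$.

As in \citet{kim2026}, the theorem concerns fixed loss parameters and a width
chosen with knowledge of $\beta$. Their data-driven calibration of
$(\xi,\kappa,\tau)$ is not part of the theorem and is not analyzed here.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:oracle}}

\begin{proof}
Put $w(y):=\pi-\ind(y\le\xi)$, so that $|w|\le1$. For $|g|\le1$ we have
$\ell_g(y,x)=\ell_0(y,x)-(\kappa+\tau)w(y)g(x)$. Hence $\hg$ maximizes
\[
 S(g):=\sum_{i=1}^nw(Y_i)g(X_i)
\]
over $\cG_n$. Assumption~\ref{ass:loss} gives
$\gamma\le g_\star(X)\,\E[w(Y)\mid X]\le1$.

Fix $g\in\cG_n$, and let $a:=|g(X)-g_\star(X)|$ and
$b:=|g^\dag(X)-g_\star(X)|$. Both lie in $[0,2]$. Since $g(X)=g_\star(X)(1-a)$
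and $g^\dag(X)=g_\star(X)(1-b)$, we have
\[
 V:=w(Y)\{g(X)-g^\dag(X)\}=w(Y)g_\star(X)(b-a).
\]
Thus $|V|\le2$, $V^2\le2(a+b)$ and $\E[V\mid X]\le b-\gamma a$. From
$e^z\le1+z+z^2$ for $|z|\le1$ we obtain
\[
 \E e^{\gamma V/4}
 \le1+\frac\gamma4\{d(g^\dag)-\gamma d(g)\}
      +\frac{\gamma^2}{8}\{d(g)+d(g^\dag)\}
 \le\exp\Bigl\{d(g^\dag)-\frac{\gamma^2}{8}d(g)\Bigr\}.
\]
As $S(g)-S(g^\dag)$ is a sum of $n$ independent copies of $V$, the variable
\[
 Z:=\sum_{g\in\cN}\exp\Bigl[\frac\gamma4\{S(g)-S(g^\dag)\}
      +\frac{n\gamma^2}{8}d(g)-n\,d(g^\dag)\Bigr]
\]
has mean at most $|\cN|$. By Markov's inequality, $Z\le|\cN|/\delta$ with
probability at least $1-\delta$.

On this event, take any minimizer $\hg$ and choose $g\in\cN$ within $1/n$ of it.
Then $S(g)\ge S(\hg)-1\ge S(g^\dag)-1$ and $d(g)\ge d(\hg)-1/n$. Keeping only the
term of $Z$ indexed by $g$ yields
\[
 \frac{n\gamma^2}{8}d(\hg)
 \le n\,d(g^\dag)+\log(|\cN|/\delta)+\frac\gamma4+\frac{\gamma^2}{8},
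\]
and the last two terms add up to less than one. Finally,
$|\hg-g_\star|\ge1$ on $\hGamma\triangle\Gamma_\star$, so
$\Q(\hGamma\triangle\Gamma_\star)\le d(\hg)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

Fix an integer $D\ge2$ and set
\[
 \epsilon:=D^{-2\beta},\qquad m:=\lceil\beta\rceil-1,\qquad
 R:=\max\{1,3r\},\qquad K:=2R/\epsilon .
\]
We begin with the layer that reads a digit.

\begin{lemma}\label{lem:layer}
Let $\Phi_0,\dots,\Phi_{D-1}:\R^a\to\R^b$ be affine maps with parameters in
$[-R,R]$. There is a network $\Psi_2\circ\rho\circ\Psi_1$ with $(b+2)D$ hidden
units that maps
\[
 (t,v)\longmapsto\bigl(Dt-i,\ \Phi_i(v)\bigr),\qquad i:=\lfloor Dt\rfloor,
\]
whenever $t\in[0,1)$, $\epsilon\le Dt-i\le1-\epsilon$ and
$\max_l|\Phi_l(v)|_\infty\le R$. If all $\Phi_l$ are constant, then $2D$ units
suffice and the input $v$ is not needed. In both cases the parameters of $\Psi_1$
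are bounded by $KD$, and $\Psi_2$ is linear with entries bounded by $2R$.
\end{lemma}

\begin{proof}
For $0\le l<D$ put $z_l:=K(Dt-l)$. Then $z_l\ge2R$ if $l\le i$, and $z_l\le-2R$
if $l>i$. Therefore
\begin{equation}\label{eq:gate}
 G_l(y):=\rho(z_l+y)-\rho(z_l)=y\,\ind(l\le i)\qquad\text{for }|y|\le2R .
\end{equation}
Let $\Phi_{-1}:=0$ and apply $G_l$ to vectors coordinatewise. By \eqref{eq:gate}
and telescoping,
\[
 Dt-i=\frac{\rho(z_0)}{K}-\sum_{l=1}^{D-1}G_l(1),
 \qquad
 \Phi_i(v)=\sum_{l=0}^{D-1}G_l\bigl(\Phi_l(v)-\Phi_{l-1}(v)\bigr).
\]
For each $l$, these formulas use the units $\rho(z_l)$ and $\rho(z_l+1)$ and $b$
further units. For constant maps we use
$\Phi_i=\sum_{l=0}^{D-1}(\Phi_l-\Phi_{l-1})G_l(1)$ instead, which needs no further
units. Inside a unit, the weight of $t$ is $KD$, the weights of $v$ are bounded
by $2R\le K$, and the bias is bounded by $K(D-1)+2R\le KD$. The units are combined
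with coefficients bounded by $2R$.
\end{proof}

For $t\in[0,1)$, define digits and remainders by
\[
 t_0:=t,\qquad i_s:=\lfloor Dt_{s-1}\rfloor,\qquad t_s:=Dt_{s-1}-i_s,
\]
and let
\[
 U:=\{t\in[0,1):\epsilon\le t_s\le1-\epsilon\text{ for }s=1,\dots,k\}.
\]
The remainder $t_s$ is the fractional part of $D^st$, so it is uniform on $[0,1)$
when $t$ is. Hence
\begin{equation}\label{eq:bad}
 \lambda([0,1]\setminus U)\le2k\epsilon .
\end{equation}

\begin{lemma}\label{lem:curve}
For every $h\in\cH^\beta([0,1],r)$ there is a network $\tilde h$ with $k$ hidden
layers, width at most $(m+3)D$ and parameters bounded by
$4R^2(m+2)D^{2\beta+2}$ such that $|\tilde h-h|\le2R\epsilon$ on $U$.
\end{lemma}

\begin{proof}
\emph{Taylor polynomials.} We have $|h^{(q)}|\le r$ for $q\le m$, and
\begin{equation}\label{eq:holder}
 |h^{(m)}(t)-h^{(m)}(t')|\le R|t-t'|^{\beta-m}.
\end{equation}
For noninteger $\beta$, \eqref{eq:holder} is immediate from the definition. For
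integer $\beta$, the mean value theorem gives a point where
$|h^{(\beta)}|\le2r$. Since $h^{(\beta)}$ oscillates by at most $r$, it is bounded
by $3r$, and \eqref{eq:holder} follows again.

For $0\le i,l<D$ let
\[
 P_{il}(u):=\sum_{q=0}^m\frac{h^{(q)}(i/D+l/D^2)}{q!}\Bigl(\frac{u}{D^2}\Bigr)^q .
\]
For $u\in[0,1]$ these polynomials satisfy
\begin{equation}\label{eq:taylor}
 |P_{il}|_1\le R,\qquad |P_{il}'(u)|\le\frac{R}{D^2},\qquad
 \Bigl|P_{il}(u)-h\Bigl(\frac iD+\frac{l+u}{D^2}\Bigr)\Bigr|\le R\epsilon .
\end{equation}
The first two bounds hold because $r\sum_q1/q!\le R$. The third is Taylor's
theorem combined with \eqref{eq:holder}.

\emph{The network.} Compose $k$ networks from Lemma~\ref{lem:layer}, with the
following maps acting on polynomials of degree at most $m$:
\[
 \begin{array}{lll}
  \text{layer }1: & \Phi_l:=(P_{l0},\dots,P_{l,D-1}) & \text{(load a list)},\\[3pt]
  \text{layer }2: & \Phi_l(v_0,\dots,v_{D-1}):=v_l & \text{(pick a polynomial)},\\[3pt]
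  \text{layers }3,\dots,k: & (\Phi_lp)(u):=p\bigl((l+u)/D\bigr) & \text{(rescale it)}.
 \end{array}
\]
Let $\tilde h(t)$ be the constant term of the final polynomial.

The maps of layer 1 are constant, so that layer has $2D$ units. The other maps are
linear with $b=m+1$, so their layers have $(m+3)D$ units. The polynomial
$((l+u)/D)^q$ has nonnegative coefficients with sum $((l+1)/D)^q\le1$. Hence
rescaling has matrix entries in $[0,1]$ and does not increase $|p|_1$. With the
first bound in \eqref{eq:taylor}, this shows that the hypotheses of
Lemma~\ref{lem:layer} hold in every layer when $t\in U$.

Between two hidden layers, a linear map $\Psi_2$ is followed by an affine map
$\Psi_1$, through a space of dimension at most $(m+1)D+1\le(m+2)D$. The
parameters of their composition are thus bounded by
$(m+2)D\cdot KD\cdot2R=4R^2(m+2)D^{2\beta+2}$. The first and last affine maps of
$\tilde h$ obey this bound as well.

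\emph{The error.} For $t\in U$ and $2\le s\le k$, the output of layer $s$ is
exactly $(t_s,p_s)$, where $p_2=P_{i_1i_2}$ and
$p_s(u)=p_{s-1}((i_s+u)/D)$ for $s\ge3$. Since $(i_s+t_s)/D=t_{s-1}$, we have
$p_k(t_k)=p_2(t_2)$. By the chain rule and \eqref{eq:taylor},
$|p_k'|\le RD^{-k}\le R\epsilon$ on $[0,1]$. Finally
$t=i_1/D+(i_2+t_2)/D^2$, so \eqref{eq:taylor} gives
\[
 |\tilde h(t)-h(t)|\le|p_k(0)-p_k(t_k)|+|p_2(t_2)-h(t)|\le2R\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\tilde f_j$ be $f_j$ with $h_j$ replaced by the network $\tilde h_j$ of
Lemma~\ref{lem:curve}. Let $g^\dag$ be the truncation to $[-1,1]$ of
\[
 \tilde g(x):=1-\frac2\epsilon\sum_{j=1}^J\rho\bigl(-\tilde f_j(x)\bigr).
\]
To realize $\tilde g$, run $\tilde h_1,\dots,\tilde h_J$ in parallel and carry
$x_1=\rho(x_1)$ and $x_2=\rho(x_2)$ along in two more units per layer. Then add
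one hidden layer with the $J$ units $\rho(-\tilde f_j)$. This network has depth
$k+2=L_0$, width at most $J(m+3)D+2$ and parameters bounded by
$4R^2(m+2)D^{2\beta+2}$.

Suppose that $x\in U\times U$ and $|f_j(x)|\ge3R\epsilon$ for all $j$. Then each
$\tilde f_j(x)$ has the sign of $f_j(x)$, and $|\tilde f_j(x)|\ge\epsilon$. So
$\tilde g(x)=1$ if $x\in\Gamma_\star$, and $\tilde g(x)\le-1$ otherwise. In both
cases $g^\dag(x)=g_\star(x)$. By Fubini's theorem, each band
$\{|f_j|<3R\epsilon\}$ has area at most $6R\epsilon$. With \eqref{eq:bad}, this
gives $\lambda(\{g^\dag\ne g_\star\})\le(4k+6RJ)\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Write $(L,M,B)$ for $(L_0,M_n,B_n)$. The constants hidden in $\lesssim$ depend
only on the quantities listed in the theorem. Let
\[
 c:=\min\{1,C_2\}/C_0,\qquad D:=\lfloor c\,n^{1/(2\beta+2)}\rfloor .
\]
If $D<2$, then $2\le n<(2/c)^{2\beta+2}$. In this case \eqref{eq:rate} holds for a
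large enough $C_1$, because its left side is at most one. So assume $D\ge2$. Then
$2\le C_0D\le M$ and $C_0D^{2\beta+2}\le n\le B$. Hence the network $g^\dag$ of
Theorem~\ref{thm:approx} belongs to $\cG_n$, and by Assumption~\ref{ass:pixel},
\begin{equation}\label{eq:bias}
 d(g^\dag)\le2AC_0D^{-2\beta}\lesssim n^{-\beta/(\beta+1)} .
\end{equation}

We obtain a net by rounding. After padding with zeros, all networks in $\cG_n$
have the same architecture, with at most $LM(M+1)$ parameters. Put $H:=(M+1)B$.
By induction, the outputs of layer $s$ are bounded by $H^s$ on $[0,1]^2$. Round
every parameter toward zero to a multiple of $\eta:=1/(nLH^L)$, and let $e_s$ be
the largest resulting change in an output of layer $s$. Since $\rho$ is
1-Lipschitz, we have $e_0=0$ and $e_s\le He_{s-1}+\eta H^s$. Thus
$e_L\le L\eta H^L=1/n$, and truncation does not increase this error. The rounded
networks therefore form a $(1/n)$-net $\cN$ of $\cG_n$, with
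\begin{equation}\label{eq:entropy}
 \log|\cN|\le LM(M+1)\log(1+2B/\eta)\lesssim n^{1/(\beta+1)}\log n .
\end{equation}
Insert \eqref{eq:bias} and \eqref{eq:entropy} into
Proposition~\ref{prop:oracle}. Since
$\lambda(\hGamma\triangle\Gamma_\star)\le A\,\Q(\hGamma\triangle\Gamma_\star)$ by
Assumption~\ref{ass:pixel}, the bound \eqref{eq:rate} follows.
\end{proof}

\end{document}
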